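# A UNIVERSAL LEARNING CURVE FOR NOISELESS PARAMETRIC CLASSIFIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The number of noiseless labels needed to learn a parametric classifier to high accuracy is determined, to within 13%, by an interpolation dimension. The result covers every family definable in an o-minimal structure, including ReLU and sigmoid networks of any depth, under any positive continuous input density and any prior density. If \(\bar f\) is the mean interpolation dimension of the decision boundary, then \(n\) times the Bayes error after \(n\) samples converges to a limit between \(0.392\bar f\) and \(0.5\bar f\). The limit is given exactly in terms of a Poisson hyperplane tessellation. Independent thresholds attain the upper constant. Halfspaces with Gaussian inputs approach \(0.4417\), so the lower constant is nearly optimal. For compact nondegenerate families, the rate-distortion lower bound is also shown to be tight up to the universal factor \(e\pi\).

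**Index Terms**—Learning Curves; Interpolation Dimension; Rate-Distortion Theory; Bayesian Statistics; Stochastic Geometry.

## 1. INTRODUCTION

A theory of sample complexity is most useful when it predicts a number. For noiseless labels, the PAC framework gives a worst-case error of order \(\mathrm{VC}/n\) [1]. That bound describes the least favorable input distribution, and the VC dimension of a deep network can far exceed its number of weights [2].

Nokleby, Beirami, and Calderbank [3,4] proposed an average-case alternative. They regard the training set as a lossy description of the true classifier. The resulting bounds depend on an *interpolation dimension*, the number of points at which the classifier must be known in order to be known everywhere. Their bounds are one-sided, which leaves open how closely such a dimension determines the learning curve.

Several partial answers are known. Rate-distortion arguments give the correct order for smooth noisy models [5] and for cumulative logarithmic loss [6]. For noiseless labels they give lower bounds of order \(1/n\), with model-dependent constants, under a lower Lipschitz condition and when the parameter count matches the VC dimension [7]. That order was identified earlier in [8].

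Amari [9] found by a scaling argument that the *logarithmic* loss of a regular noiseless machine with \(b\) parameters is asymptotically \(b/n\). The inequalities of Haussler, Kearns, and Schapire [10] convert this into an error probability of at most \(0.73\,b/n\), but they lose a factor \(\log n\) in the other direction. Sharper constants are known for linear classifiers. Opper and Haussler [11] predicted the coefficient \(0.442\) by the replica method, and the underlying formula was proved in [12] for sample size proportional to dimension. Ikeda and Amari [13] bounded the error of linear classifiers using stochastic geometry.

In this paper we show that the error probability itself is almost universal. Its ratio to \(\bar f/n\) converges to a number in \([0.392,\,0.5]\), whatever the architecture, the prior, and the input density. No identifiability or Lipschitz assumption is needed. In particular, a network with \(b\) weights has asymptotic Bayes error at most \(b/(2n)\) at every depth.

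The proof magnifies the set of classifiers consistent with the data. In the limit, this set is the cell containing the origin in a random hyperplane tessellation. Amari's scaling argument fixes the information that a new label carries about the cell. The cell is convex, so its marginals are log-concave, and this pins the ratio of error to information from both sides.

The results are asymptotic in \(n\) for a fixed family, and they concern noiseless labels. We do not determine the best lower constant, only that it lies between \(0.392\) and \(0.442\).

## 2. PRELIMINARIES

### 2.1. Background Review

Logarithms are natural and \(|\cdot|\) is the Euclidean norm. Let \(\omega\) be a finite even measure on the unit sphere of \(\mathbb R^k\) whose support spans \(\mathbb R^k\). Its *hyperplane measure* \(\nu\) is the image of \(\omega(du)\,ds\) under \((u,s)\mapsto\{v:\langle u,v\rangle=s\}\). This measure is translation invariant, and

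\[
\nu(H\text{ separates }v\text{ from }w)=\|v-w\|,\qquad \|v\|:=\int|\langle u,v\rangle|\,\omega(du). \tag{1}
\]

The integral in (1), called the cosine transform, determines an even measure uniquely [14].

**Definition 1 (zero cell)** The zero cell \(C\) is the cell containing the origin when \(\mathbb R^k\) is cut by a Poisson process of hyperplanes with intensity \(\nu\) [15]. Let \(p_C(H)\) be the fraction of its volume that \(H\) separates from the origin. For \(\ell:[0,1]\to[0,\infty)\), put

\[
c_\ell(\nu)=E\int\ell(p_C(H))\,\nu(dH),
\]

with \(c_\ell=0\) when \(k=0\).

We write \(c_B,c_G,c_\eta\) for the three choices

\[
\ell_B(p)=\min(p,1-p),\quad \ell_G(p)=2p(1-p),\quad \eta(p)=-p\log p-(1-p)\log(1-p).
\]

Since \(\Pr[v\in C]=e^{-\|v\|}\), the cell has finite mean volume. It also contains a ball whose radius is exponentially distributed. Hence \(C\) is a bounded convex set and \(E|\log\operatorname{vol}C|<\infty\).

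"Definable" means definable in a fixed o-minimal expansion of the real field. Sets described by finitely many inequalities involving arithmetic operations, \(\max\), \(\exp\), and \(\log\) are of this kind [16]. We use the following standard facts [17]:

- Definable maps are \(C^2\) off a set of lower dimension, and their critical values have lower dimension.
- The members of a definable family meet every line in a uniformly bounded number of intervals.
- A definable family has finite VC dimension.

We also need two published theorems.

**Theorem 1** ([1]) A class of VC dimension \(V\) has a learning rule with the following property. For every input distribution, every target in the class, and every \(\delta\in(0,1)\), its error is \(O((V+\log(1/\delta))/n)\) with probability at least \(1-\delta\).

**Theorem 2** ([18]) Let \(F\) be a Lipschitz map from a compact set \(A\subset\mathbb R^k\) into a metric space with metric \(\rho\). For almost every \(y\in A\) there is a seminorm \(\|\cdot\|_y\) such that

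\[
\rho(F(z),F(z'))=\|z-z'\|_y+o(|z-y|+|z'-y|),\qquad z,z'\in A.
\]

The theorem is usually stated on all of \(\mathbb R^k\). This version follows by embedding the target in \(\ell_\infty\) and extending \(F\).

### 2.2. Problem Setup

The training set \(Z^n\) consists of i.i.d. inputs \(X_i\sim\mu\), independent of \(\theta\in\mathbb R^b\), with labels \(Y_i=W(X_i;\theta)\in\{0,1\}\). We assume throughout:

- **(A1)** \(\mu\) has a density that is positive and continuous on a definable open set \(\Omega\subset\mathbb R^d\), and zero elsewhere.
- **(A2)** The set \(S=\{(x,\theta)\in\Omega\times\mathbb R^b:W(x;\theta)=1\}\) is definable.
- **(A3)** The prior on \(\theta\) has a Lebesgue density.

Let \(\rho(W,\hat W)=\int|W-\hat W|\,d\mu\), and identify classifiers at distance zero. The *Bayes error* \(L_n\) is the minimum of \(E\rho(W,\hat W)\) over all learning rules, soft or hard. The optimal total variation in the sense of [3] is \(2L_n\). The *Gibbs error* is \(G_n=E\rho(W,W')\), where \(W'\) is a fresh draw from the posterior.

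The posterior is the prior conditioned on consistency with the labels. Let \(p_n(x)\) be the posterior mass of the classifiers that disagree with the true one at \(x\). The posterior majority vote is optimal, so

\[
L_n=E\int\ell_B(p_n)\,d\mu,\qquad G_n=E\int\ell_G(p_n)\,d\mu. \tag{2}
\]

The pairs \((W,Z^n)\) and \((W',Z^n)\) have the same law. Theorem 1 and the triangle inequality therefore give a constant \(K\), independent of \(n\), with

\[
E\big[(n\rho(W,W'))^2\big]\le K. \tag{3}
\]

## 3. AVERAGE-CASE LEARNING CURVES

Finitely many binary values cannot identify a continuum of classifiers. We therefore adapt the definition of [3] by interpolating the decision boundary.

Replace \(S\) by the interior of its closure in \(\Omega\times\mathbb R^b\), which changes it by a null set. Let \(\mathcal B\) be the part of its boundary that is locally a \(C^1\) hypersurface. Near a point of \(\mathcal B\), the set \(S\) is exactly one side of \(\mathcal B\). The rest of the boundary has codimension at least two. Split the unit normal to \(\mathcal B\) as \((a_x,a_\theta)\).

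**Definition 2 (interpolation set/dimension)** Let

\[
N(\theta)=\operatorname{span}\{a_\theta(x,\theta):(x,\theta)\in\mathcal B\}.
\]

An interpolation set at \(\theta\) is a set of boundary points \(x\) whose vectors \(a_\theta\) span \(N(\theta)\). The interpolation dimension \(f(\theta)=\dim N(\theta)\) is the size of the smallest such set. Put \(\bar f=Ef(\theta)\).

A perturbation of \(\theta\) that keeps an interpolation set on the boundary fixes the whole boundary to first order. Suppose \(W\) thresholds a smooth score \(g\) whose gradient is nonzero where \(g=0\). Then \(f(\theta)\) is the rank of the vectors \(\nabla_\theta g(x;\theta)\) along the decision boundary. In all cases \(f\le b\).

Our main result is the following. Let

\[
\gamma=\big(\pi^2/6+2\log2-\log^22\big)^{-1}=0.3920\ldots
\]

**Theorem 3** Under (A1)–(A3), there are hyperplane measures \(\nu_\theta\) on \(\mathbb R^{f(\theta)}\) such that \(nL_n\to Ec_B(\nu_\theta)\) and \(nG_n\to Ec_G(\nu_\theta)\). Moreover,

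\[
\gamma\bar f\le\lim_{n\to\infty} nL_n\le\frac{\bar f}2,\qquad \frac{3\gamma}2\bar f\le\lim_{n\to\infty} nG_n\le\frac{2\bar f}3. \tag{4}
\]

The proof uses three lemmas. The first contains the constants.

**Lemma 1** Every hyperplane measure on \(\mathbb R^k\) satisfies

\[
c_\eta=k,\qquad \gamma k\le c_B\le k/2,\qquad 3\gamma k/2\le c_G\le2k/3.
\]

Also \(c_G=E\int p_C\,d\nu\), which is the expected mean of \(\|v\|\) over \(C\).

**Proof.** We first show that the origin is uniformly distributed within its cell. For a nonnegative functional \(\Psi\), translation invariance gives

\[
E\int_C\frac{\Psi(C-v)}{\operatorname{vol}C}\,dv=\int E\Big[1\{-v\in C\}\frac{\Psi(C)}{\operatorname{vol}C}\Big]dv=E\Psi(C). \tag{5}
\]

Taking \(\Psi=\int p_C\,d\nu\) yields \(c_G=E\int p_C\,d\nu\). By (1), this inner integral is the mean of \(\|v\|\) over \(C\). Taking \(\Psi=-\int\log(1-p_C)\,d\nu\) yields \(c_\eta=-E\int\log(1-p_C)\,d\nu\).

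Next we use the scaling idea of [9]. Let hyperplanes arrive over time with intensity \(dt\,\nu(dH)\), and let \(C_t\) be the zero cell at time \(t\). It has the law of \(C/t\). Write \(H^+\) for the side of \(H\) containing the origin. Summing over arrivals with the Mecke formula [15] gives

\[
E\Psi(C_t)-E\Psi(C_1)=\int_1^tE\int\big[\Psi(C_s\cap H^+)-\Psi(C_s)\big]\nu(dH)\,ds. \tag{6}
\]

For \(\Psi=-\log\operatorname{vol}\), the left side is \(k\log t\). The jumps are nonnegative, and by scaling their mean rate at time \(s\) is \(c_\eta/s\). Hence \(c_\eta=k\).

It remains to compare the three losses for a fixed cell and a fixed direction \(u\). Let \(F\) be the distribution function of \(\langle u,v\rangle\) for \(v\) uniform on \(C\). Its density is log-concave by the Brunn–Minkowski inequality. Thus \(J=F'\circ F^{-1}\) is positive and concave on \((0,1)\), since \(J'=(\log F')'\circ F^{-1}\) is nonincreasing. For each of the three losses,

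\[
\int_{\mathbb R}\ell(F(s))\,ds=\int_0^{1/2}\ell(p)w(p)\,dp,\qquad w(p)=\frac1{J(p)}+\frac1{J(1-p)}.
\]

The function \(w\) is convex and symmetric about \(1/2\), so it is nonincreasing on \((0,1/2]\). The function \(1/w\) is half the harmonic mean of two positive concave functions. It is therefore concave, and so \(pw(p)\) is nondecreasing.

For \(\ell\in\{\ell_B,\ell_G\}\), the ratio \(\eta/\ell\) is nonincreasing on \((0,1/2]\). For \(\ell_B\) this follows from the concavity of \(\eta\). For \(\ell_G\), note that

\[
\frac{\eta(p)}{p(1-p)}=\sum_{j\ge0}\frac{p^j+(1-p)^j}{j+1}
\]

is convex and symmetric.

Now \(\int\eta w/\int\ell w\) is the mean of \(\eta/\ell\) under the probability density proportional to \(\ell w\). In the likelihood-ratio order, this density lies between those proportional to \(\ell/p\) and to \(\ell\). Consequently, with all integrals over \((0,1/2)\),

\[
\frac{\int\ell/p}{\int\eta/p}\le\frac{\int\ell w}{\int\eta w}\le\frac{\int\ell}{\int\eta}.
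\]

For \((\ell_B,\ell_G,\eta)\), the unweighted integrals are \((1/8,1/6,1/4)\). With weight \(1/p\) they are \((1/2,3/4,1/(2\gamma))\). Multiply through by \(\int\eta w\), integrate over \(u\), take expectations, and use \(c_\eta=k\). ∎

The second lemma removes redundant parameters. Let \(\Pi\) be the law of the classifier \(W\). A *chart* of dimension \(k\) is a bi-Lipschitz map \(y\mapsto W_y\) from a compact set \(A\subset\mathbb R^k\) onto a set \(\mathcal W\) of classifiers. We require that \(\Pi\) restricted to \(\mathcal W\) be the image of a positive continuous density \(q\) on \(A\). A chart of dimension zero is an atom.

**Lemma 2** Countably many charts with disjoint images carry \(\Pi\). Almost surely, \(W(\cdot;\theta)\) lies in a chart of dimension \(f(\theta)\).

**Proof.** After deleting a closed null set of parameters, we may assume three things:

- The section of \(\partial S\) over each \(\theta\) is null.
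- We have \(a_x\ne0\) on \(\mathcal B\). Indeed, points with \(a_x=0\) are critical for the projection of \(\mathcal B\) onto \(\theta\).
- The function \(f\) is locally constant, and \(N(\theta)^\perp\) locally has a \(C^2\) basis \(\xi_1,\dots,\xi_{b-f}\).

By the first property, \(\theta\mapsto W(\cdot;\theta)\) is continuous in \(\rho\).

*Reduction to \(f\) parameters.* Fix \(\theta_0\). The distributional gradient of \(1_S\) is a measure carried by \(\mathcal B\) and normal to it [19]. Each field \((0,\xi_j)\) is tangent to \(\mathcal B\), so its flow preserves \(1_S\) almost everywhere. By Fubini's theorem and continuity, the classifier is constant along the flow of \(\xi_j\).

Start from \(\theta_0+y\), with \(y\in N(\theta_0)\), and follow these flows in turn for times \(t_1,\dots,t_{b-f}\). The inverse function theorem makes \((y,t)\) a \(C^1\) coordinate system near \(\theta_0\). There the classifier equals \(W_y:=W(\cdot;\theta_0+y)\), and \(y\) has a density.

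*Lower Lipschitz bound.* Take a minimal interpolation set \(x_1,\dots,x_f\) at \(\theta_0\). Near \((x_i,\theta_0)\), the hypersurface \(\mathcal B\) expresses one coordinate of \(x\) as a \(C^1\) function \(\psi_i\) of \(\theta\) and the other coordinates. At the base points, the gradients \(\nabla_\theta\psi_i\) form a basis of \(N(\theta_0)\).

So for small \(y,y'\), at least one of these graphs moves by a fixed multiple of \(|y-y'|\) throughout a fixed neighborhood. The two classifiers disagree between the two positions of that graph, where the input density is bounded below. Hence \(\rho(W_y,W_{y'})\ge c|y-y'|\) for some \(c>0\).

*Upper Lipschitz bound.* The sets \(\{y:W_y(x)=1\}\) meet lines in boundedly many intervals. Their perimeters in a fixed ball are therefore uniformly bounded. Averaging their perimeter measures over \(x\sim\mu\) gives a finite measure \(\sigma\).

Integrate the Poincaré inequality for functions of bounded variation [19] over \(x\). On a ball \(B\) of radius \(r\), the mean \(\rho\)-distance of \(W_y\) from its average is then at most \(c'r\,\sigma(B)/\operatorname{vol}B\). Summing over dyadic balls around \(y\) and \(y'\) gives

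\[
\rho(W_y,W_{y'})\le c''|y-y'|\big(\sigma^*(y)+\sigma^*(y')\big),
\]

where the Hardy–Littlewood maximal function \(\sigma^*\) is finite almost everywhere. Thus \(y\mapsto W_y\) is bi-Lipschitz near zero on each set \(\{\sigma^*\le m\}\).

*Disjointness.* We have written \(\Pi\) as a countable sum of bi-Lipschitz images of absolutely continuous measures on compact sets. Bi-Lipschitz maps preserve Hausdorff null sets. Hence each summand gives zero mass to images of lower dimension, and it is absolutely continuous on images of equal dimension.

Delete from each image all images of lower dimension and all earlier images of equal dimension. The remaining sets are disjoint, they carry \(\Pi\), and \(\Pi\) has a density on each. By Lusin's theorem, each is exhausted, up to a \(\Pi\)-null set, by disjoint compact sets on which the density is positive and continuous. ∎

The third lemma shows that, under magnification, each input cuts a chart along a hyperplane. The use of additivity along lines to obtain halfspaces comes from the differentiation theory of maps into \(L_1\); see Cheeger and Kleiner [20].

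Fix a chart with \(k\ge1\) and bi-Lipschitz constant \(\Lambda\). Let \(y\) be a Lebesgue density point of \(A\) at which Theorem 2 applies, so that \(|v|/\Lambda\le\|v\|_y\le\Lambda|v|\). For \(v\in\mathbb R^k\), let \(y_n(v)\) be a point of \(A\) nearest to \(y+v/n\), and put

\[
\Delta_n(v)=\{x:W_{y_n(v)}(x)\ne W_y(x)\}.
\]

**Lemma 3** There is a hyperplane measure \(\nu\) with norm \(\|\cdot\|_y\) such that, for all \(v_1,\dots,v_m\) and every nonempty \(I\subset\{1,\dots,m\}\),

\[
n\mu\{x:x\in\Delta_n(v_i)\text{ exactly for }i\in I\}\to\nu\{H:H\text{ separates }v_i\text{ from }0\text{ exactly for }i\in I\}.
\]

**Proof.** Since \(y\) is a density point, \(y_n(v)=y+v/n+o(1/n)\). Theorem 2 gives

\[
n\mu(\Delta_n(v)\,\triangle\,\Delta_n(w))\to\|v-w\|_y. \tag{7}
\]

The quantities in the statement are therefore bounded. Every subsequence has a further subsequence along which they converge for all tuples of rational points. The limits are consistent. They define a \(\sigma\)-finite measure \(\tilde\nu\) on nonempty sets \(Q\subset\mathbb Q^k\setminus\{0\}\): enumerate \(\mathbb Q^k\) and apply Kolmogorov's extension theorem separately for each possible first element of \(Q\). By (7), the sets containing exactly one of \(v,w\) have measure \(\|v-w\|_y\).

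Let \(w\) lie on the segment \([v,v']\), with all three points rational. Then

\[
2\tilde\nu(Q\text{ separates }w\text{ from both }v\text{ and }v')=\|v-w\|_y+\|w-v'\|_y-\|v-v'\|_y=0.
\]

So almost every \(Q\) and its complement are closed under rational convex combinations. Their convex hulls are disjoint, because a feasible system of rational linear inequalities has a rational solution. A hyperplane \(H\) therefore separates them weakly, and it is unique because their union is dense. Let \(\nu\) be the image of \(\tilde\nu\) under \(Q\mapsto H\).

If \(H\) meets the interior of a rational simplex, then \(Q\) separates two of its vertices. Large simplices show that \(\nu\) is locally finite. Small simplices show that the hyperplanes through any given point form a null set. The claimed convergence thus holds along the subsequence for rational tuples, and by (7) for all tuples. Also \(\nu(H\text{ separates }v\text{ from }w)=\|v-w\|_y\).

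It remains to identify \(\nu\). Let \(\phi\ge0\) be continuous with compact support. Integrate the identity \(\nu(H\text{ separates }z\text{ from }z+tv)=t\|v\|_y\) against \(\phi(z)\,dz\), divide by \(t\), and let \(t\downarrow0\). With \(u_H\) a unit normal to \(H\), this gives

\[
\int|\langle u_H,v\rangle|\Big(\int_H\phi\Big)\nu(dH)=\|v\|_y\int\phi.
\]

By uniqueness of the cosine transform, the even measure of directions under \((\int_H\phi)\,\nu(dH)\) equals \((\int\phi)\,\omega\), where \(\omega\) depends only on the norm.

Now form a measure on pairs \((z,\pm u_H)\) by drawing \(H\) from \(\nu\) and \(z\) from surface measure on \(H\). We have just shown that it equals \(dz\,\omega(du)\). This measure determines \(\nu\), and the hyperplane measure of \(\omega\) produces the same one. Hence \(\nu\) is that hyperplane measure, whichever subsequence was chosen. ∎

**Proof of Theorem 3.** Let \(\ell\) be \(\ell_B\) or \(\ell_G\). Both are 2-Lipschitz and vanish at zero. By (3) and Cauchy–Schwarz, a set of classifiers of prior mass \(\delta\) contributes at most \(2\sqrt{K\delta}\) to \(nE\int\ell(p_n)\,d\mu\). It therefore suffices to find the limiting contribution of one chart \(\mathcal W\).

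The set \(\mathcal W\) is closed, \(W'\) has law \(\Pi\), and \(\rho(W,W')\to0\) in probability. Hence

\[
\Pr[W\in\mathcal W,\ W'\notin\mathcal W]\to0. \tag{8}
\]

Together with (3), this shows that an atom contributes zero in the limit. Assume now that \(k\ge1\) and \(W=W_y\).

*Truncation.* Fix \(M>0\), and call \(\{W_z:z\in A,\ \|z-y\|_y\le M/n\}\) the window. Let \(\tau\) be the posterior mass outside it. Define \(p_n^M\) like \(p_n\), using the posterior conditioned on the window, with \(p_n^M=0\) if \(\tau=1\). Then \(n\int p_n^M\,d\mu\le\Lambda^2M\), and

\[
n\int|p_n-p_n^M|\,d\mu\le\Lambda^2M\tau+E\big[n\rho(W,W')1\{W'\notin\text{window}\}\mid W,Z^n\big].
\]

A classifier in the chart but outside the window satisfies \(n\rho(W,W')>M/\Lambda^2\). By (3) and (8),

\[
E[\tau;W\in\mathcal W]\le K\Lambda^4/M^2+o(1).
\]

Applying Cauchy–Schwarz to the second term above, we obtain

\[
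\limsup_n E\Big[n\int|p_n-p_n^M|\,d\mu;\ W\in\mathcal W\Big]=O(1/M). \tag{9}
\]

*Convergence in the window.* Condition on a point \(y\) to which Lemma 3 applies. Let \(w_n(v)=q(y+v/n)/q(y)\), with \(q=0\) off \(A\). These weights are bounded and tend to 1 locally in \(L_1\). Define

\[
V_n=\int_{\|v\|_y\le M}w_n(v)\,1\{X_1,\dots,X_n\notin\Delta_n(v)\}\,dv.
\]

Define \(D_n(x)\) by the same integral with the additional factor \(1\{x\in\Delta_n(v)\}\). Then \(p_n^M=D_n/V_n\). Correspondingly, let \(V\) be the volume of \(C\cap\{\|v\|_y\le M\}\), and let \(D(H)\) be the part of that volume separated from the origin by \(H\).

For integers \(i\ge0\) and \(j\ge1\),

\[
nE\int V_n^iD_n^j\,d\mu=\int\prod_{l=1}^{i+j}w_n(v_l)\,\Big(1-\mu\Big(\bigcup_l\Delta_n(v_l)\Big)\Big)^n\,n\mu\Big(\bigcap_{l>i}\Delta_n(v_l)\Big)\,dv_1\cdots dv_{i+j},
\]

where each \(v_l\) ranges over \(\{\|v\|_y\le M\}\). By Lemma 3 and bounded convergence, this tends to \(E\int V^iD^j\,d\nu\). Likewise \(EV_n^i\to EV^i\).

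The variables are uniformly bounded. Polynomial approximation therefore shows that \(V_n\to V\) in law, and that for continuous \(\phi\),

\[
nE\int D_n\,\phi(V_n,D_n)\,d\mu\to E\int D\,\phi(V,D)\,d\nu.
\]

The function \(\ell(D/V)/D\) extends continuously to \(\{0\le D\le V,\ V>0\}\). Multiply it by a continuous cutoff that vanishes for \(V\le\delta\) and equals one for \(V\ge2\delta\). The resulting error is at most \(2\Lambda^2M\Pr[V_n\le2\delta]\), with the analogous bound in the limit. Since \(V>0\) almost surely, letting \(\delta\to0\) gives

\[
nE\int\ell(p_n^M)\,d\mu\to E\int\ell(D/V)\,d\nu.
\]

The left side is at most \(2\Lambda^2M\), so we may integrate over \(y\).

*Removal of the window.* For large \(M\) we have \(D/V=p_C\). Moreover, \(\int\ell(D/V)\,d\nu\) is at most twice the mean of \(\|v\|_y\) over the truncated cell, and hence at most twice its mean over \(C\). This is integrable by Lemma 1. By dominated convergence and (9), the chart contributes \(\int_Ac_\ell(\nu_y)q(y)\,dy\), where \(\nu_y\) is the measure of Lemma 3.

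Summing over the charts and using (2) proves convergence. Lemmas 1 and 2 then give (4). ∎

When \(\bar f>0\), the number of samples needed for a small error \(\epsilon\) is thus within 13% of \(0.446\,\bar f/\epsilon\). The lower bound also has a form that involves no prior.

**Corollary 1** Under (A1) and (A2), every learning rule satisfies

\[
\limsup_{n\to\infty}nE[\rho(W,\hat W)\mid\theta]\ge\gamma f(\theta)
\]

for Lebesgue-almost every \(\theta\).

**Proof.** Otherwise there are \(k\), \(a<\gamma k\), \(n_0\), and a set of positive finite measure on which \(f=k\) and the risk is at most \(a/n\) for all \(n\ge n_0\). The uniform prior on that set contradicts (4). ∎

We next assess the rate-distortion bound. Let \(R(\epsilon)\) be the infimum of \(I(W;\hat W)\) over all random reproductions with \(E\rho(W,\hat W)\le\epsilon\). The data processing argument of [3] gives

\[
L_n\ge\epsilon_n:=\inf\{\epsilon:R(\epsilon)\le I(Z^n;\theta)\}.
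\]

**Theorem 4** Suppose Lemma 2 holds with a single chart, of dimension \(k\ge1\). Then \(\liminf n\epsilon_n\ge k/(2e\pi)\). Consequently \(\limsup L_n/\epsilon_n\le e\pi\).

**Proof.** Write \(h(y)\) for the differential entropy of the chart coordinate, and \(B_y\) for the unit ball of \(\|\cdot\|_y\).

Given a reproduction of distortion at most \(\epsilon\), draw \(y'\) independently from the conditional law of \(y\) given \(\hat W\). Then \(y'\) has density \(q\), \(E\rho(W_y,W_{y'})\le2\epsilon\), and \(I(y;y')\le I(W;\hat W)\). Nonnegativity of relative entropy gives, for \(\lambda>0\),

\[
h(y\mid y')\le2\lambda\epsilon+E\log\int_Ae^{-\lambda\rho(W_z,W_{y'})}\,dz.
\]

The integral multiplied by \(\lambda^k\) is uniformly bounded. As \(\lambda\to\infty\), it tends almost surely to \(k!\operatorname{vol}B_{y'}\), by Theorem 2. Taking \(\lambda=k/(2\epsilon)\) and applying Fatou's lemma yields

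\[
R(\epsilon)\ge h(y)+k\log\frac{k}{2e\epsilon}-E\log(k!\operatorname{vol}B_y)-o(1). \tag{10}
\]

Let \(U_n\) be \(n^k\) times the prior mass of the consistent classifiers. Since the labels are deterministic, \(I(Z^n;\theta)=k\log n-E\log U_n\).

For \(0<r\le1\), consider the Euclidean ball of radius \(r/n\) around \(y\). Covering \(A\) by cubes of diameter \(r/n\) shows that this ball has prior mass below \(r(r/n)^k\) with probability \(O(r)\). Each of its points in \(A\) is inconsistent with probability at most \(\Lambda r\). So half of its mass is consistent with probability at least \(1-2\Lambda r\). Thus \(\Pr[U_n<r^{k+1}/2]=O(r)\) uniformly in \(n\), and \((-\log U_n)_+\) is uniformly integrable.

We have \(U_n\ge q(y)V_n\), and \(V_n\to V\) in law given \(y\). Letting \(n\to\infty\) and then \(M\to\infty\) gives

\[
I(Z^n;\theta)\le k\log n+h(y)-E\log\operatorname{vol}C+o(1). \tag{11}
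\]

Given \(y\), the mean of \(1/\operatorname{vol}C\) is the number of cells per unit volume. By Matheron's formula this equals \(2^{-k}\operatorname{vol}B_y^\circ\), where \(B_y^\circ\) is the polar body [15, Ch. 10]. The Blaschke–Santaló inequality [14] states that

\[
\operatorname{vol}B_y\operatorname{vol}B_y^\circ\le\frac{\pi^k}{\Gamma(k/2+1)^2},
\]

and the right side is at most \((2\pi)^k/k!\).

Apply Jensen's inequality in (11) and combine it with (10), noting that \(\epsilon_n\le L_n\to0\). We get

\[
k\log\frac{k}{2en\epsilon_n}\le k\log\pi+o(1).
\]

This is the first claim. The second follows from (4). ∎

**Remark.** Inequality (10) has the form proposed in [3]: an entropy term plus the interpolation dimension times \(\log(1/\epsilon)\). Its constant is universal because one norm, through (1), governs both the distortion and the information in the data.

## 4. APPLICATION: THRESHOLDS AND GAUSSIAN HALFSPACES

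Two examples show how little room (4) leaves. First, let \(X\) be uniform on \((0,k)\), let \(\theta\in(0,1)^k\), and let \(W=1\) exactly on the intervals \((j-1,j-1+\theta_j)\). Then \(f=k\) and the norm is a multiple of the \(\ell_1\) norm. The zero cell is a box, and its coordinate marginals are uniform. The weight \(w\) in Lemma 1 is therefore constant, and both upper bounds in (4) are attained.

Second, consider linear classifiers with Gaussian inputs. Let \(\Phi\) be the standard normal distribution function, and put

\[
\kappa=\frac{\int\ell_B(\Phi(s))\,ds}{\int\eta(\Phi(s))\,ds}\approx0.4417.
\]

This is the constant predicted in [11]. We recover it with \(n\to\infty\) taken first and with an arbitrary prior.

**Theorem 5** Let \(X\) be a nondegenerate centered Gaussian vector in \(\mathbb R^d\), let \(W(x;\theta)=1\{x^T\theta>0\}\), and let \(\theta\) have any density. Then \(f=d-1\), the limit of \(nL_n\) depends only on \(d\), and

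\[
\lim_{d\to\infty}\lim_{n\to\infty}\frac{nL_n}{d-1}=\kappa.
\]

**Proof.** Here \(N(\theta)=\theta^\perp\), so \(f=k:=d-1\). After a linear change of variables, \(\rho\) is the angle between the parameters divided by \(\pi\). The local norms therefore come from inner products. Since \(c_\ell\) is invariant under invertible linear maps, we may take \(\|v\|=|v|\). Then \(\nu\) is obtained by drawing a standard Gaussian \(g\in\mathbb R^k\) and taking \(H=\{\langle g,\cdot\rangle=s\}\) with weight \(\sqrt{\pi/2}\,ds\).

Let \(\zeta\) be a uniform point of \(C\) minus the centroid of \(C\), and let \(\Sigma\) be its covariance given \(C\). Put

\[
T=\operatorname{tr}\Sigma,\qquad r=\operatorname{tr}(\Sigma^2)/T^2\ge1/k.
\]

We first show that cells with large \(r\) are negligible. The radius of \(C\) has exponential tails, since one hyperplane from each of finitely many caps of directions bounds the cell. So (6) applies to the functional \(T\), and (5) applies to its jumps. Using \(ET(C_t)=t^{-2}ET\) and the law of total variance, we find

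\[
2ET=E\int\frac{|\operatorname{Cov}(\zeta,1_{H^+})|^2}{p_C(1-p_C)}\,\nu(dH),
\]

where the covariance is taken under the uniform law on \(C\).

Fix \(g\), and let \(F_g\) be the distribution function of \(\langle g,\zeta\rangle\). Then

\[
\int\operatorname{Cov}(\zeta,1\{\langle g,\zeta\rangle>s\})\,ds=\Sigma g,\qquad\int F_g(1-F_g)\,ds\le\sqrt{g^T\Sigma g}.
\]

Apply Cauchy–Schwarz in \(s\) and then in \(g\). Since \((E_g|\Sigma g|)^2\ge(2/\pi)\operatorname{tr}(\Sigma^2)\),

\[
2ET\ge\sqrt{\pi/2}\;E\frac{(E_g|\Sigma g|)^2}{E_g\sqrt{g^T\Sigma g}}\ge\sqrt{2/\pi}\;E[rT^{3/2}].
\]

Thus \(E[rT^{3/2}]\le3ET\). With \(r\ge1/k\) and Jensen's inequality, this gives \(ET\le9k^2\). Hölder's inequality now yields, for every fixed \(\delta>0\),

\[
E[\sqrt T;\ r>\delta]\le(27k^2/\delta)^{1/3}=o(k). \tag{12}
\]

Next we show that cells with small \(r\) have nearly Gaussian marginals, following the argument of [21]. Lee and Vempala [22] proved that a log-concave law with covariance \(\Sigma\) has Poincaré constant \(O(\sqrt{\operatorname{tr}(\Sigma^2)})\). Hence \(\operatorname{Var}(|\zeta|^2/T)=O(\sqrt r)\). For an independent copy \(\zeta'\), we also have \(E\langle\zeta,\zeta'\rangle^2/T^2=r\).

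Let \(\varphi_g\) be the characteristic function of \(\langle g,\zeta\rangle/\sqrt T\). As \(r\to0\), uniformly over cells and dimensions,

\[
E_g\varphi_g(t)=Ee^{-t^2|\zeta|^2/(2T)}\to e^{-t^2/2},\qquad E_g|\varphi_g(t)|^2=Ee^{-t^2|\zeta-\zeta'|^2/(2T)}\to e^{-t^2}.
\]

Thus \(\varphi_g(t)\to e^{-t^2/2}\) in mean square, and \(F_g(s\sqrt T)\to\Phi(s)\) in probability.

Both \(\ell_B(p)\) and \(\eta(p)\) are \(O(\min(p,1-p)^{3/4})\). For either loss, Chebyshev's and Jensen's inequalities give

\[
E_g\,\ell(F_g(s\sqrt T))=O(\min(1,|s|^{-3/2})).
\]

By dominated convergence and the definition of \(\kappa\), the quantity

\[
\frac1{\sqrt T}\int\big[\ell_B(p_C)-\kappa\,\eta(p_C)\big]\,d\nu
\]

is uniformly bounded and tends to zero with \(r\). Together with (12) and \(E\sqrt T\le3k\), this gives \(c_B-\kappa c_\eta=o(k)\). Since \(c_\eta=k\) by Lemma 1, the theorem follows. ∎

Any interval that contains \(\lim nL_n/\bar f\) for all families must therefore contain \((\kappa,1/2]\). Theorem 3 shows that \([\gamma,1/2]\) suffices. Whether some family has a constant below \(\kappa\) remains open.
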